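\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\numberwithin{theorem}{section}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\VV}{\mathbf{V}}
\newcommand{\ind}[1]{\mathbf{1}_{#1}}
\newcommand{\cpl}{\mathrm{Cpl}}
\newcommand{\RST}{\mathrm{RST}}
\newcommand{\Col}{\mathrm{Col}}
\newcommand{\Sig}[1]{\boldsymbol{\Sigma}^1_{#1}}
\newcommand{\Pii}[1]{\boldsymbol{\Pi}^1_{#1}}

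\title{Kantorovich Duality and Measurable Selection\\ Beyond Borel Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far Kantorovich duality extends beyond Borel costs. For worst-case costs $\sup_w g(x,y,w)$ with $g$ bounded and Borel, we show that duality, cyclical monotonicity of optimal plans and measurable selection of optimal plans are equivalent to one another, and to the Lebesgue measurability of all $\Sig2$ sets. They are therefore independent of ZFC. The same condition characterizes duality for optimal Skorokhod embeddings with such costs.

Under projective determinacy, duality and dual attainment hold for all bounded projective costs. In Solovay's model they hold for every bounded cost. Duality for the costs $\sup_u\inf_v g(x,y,u,v)$ has exactly the consistency strength of an inaccessible cardinal.
\end{abstract}

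\section{Introduction}

We ask for which cost functions Kantorovich duality holds. Kellerer \cite{Kel84} proved it for bounded costs that are Borel or, more generally, lower semianalytic. Our main result concerns the next class, the upper semianalytic costs. For these, duality is equivalent to the measurable selection of optimal plans, and neither can be proved or refuted in ZFC. We also prove duality for all bounded projective costs under determinacy, and for arbitrary bounded costs in Solovay's model.

Non-Borel costs arise from problems with Borel data. A bounded cost is upper semianalytic exactly when it is a worst-case cost $c(x,y)=\sup_w g(x,y,w)$, where $g$ is bounded and Borel and $w$ ranges over a Polish space. By Toneian's universality theorem \cite[Theorem~2.1]{To26}, each such supremum is the value of a transport problem with a Borel reward depending on $(x,y)$. So every bounded upper semianalytic cost is the first-period cost of a two-period Borel transport problem in which an opponent chooses the second coupling. Further alternations of minimization and maximization lead to projective costs.

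Let $X_1,\dots,X_n$ be Polish spaces, $Z=X_1\times\dots\times X_n$, and let $\mu_i\in\PP(X_i)$ be Borel probability measures. Denote the set of their couplings by $\cpl(\mu_1,\dots,\mu_n)$. A \emph{cost} is any function $c:Z\to[0,\infty]$. Its primal and dual values are
\[
V_c:=\inf_{\pi\in\cpl(\mu_1,\dots,\mu_n)}\int^*c\,d\pi,
\qquad
D_c:=\sup_{f}\sum_{i=1}^n\int f_i\,d\mu_i .
\]
Here $\int^*$ is the infimum of the integrals of Borel majorants, which is the usual integral if $c$ is universally measurable. The supremum is over \emph{admissible} tuples. These consist of integrable Borel functions $f_i:X_i\to[-\infty,\infty)$ with
\[
{\oplus}f(z):=f_1(z_1)+\dots+f_n(z_n)\le c(z)\qquad\text{for all }z\in Z .
\]
Always $D_c\le V_c$. \emph{Duality} means that $D_c=V_c$, and \emph{dual attainment} means that the supremum is a maximum.

Recall that $\Sig1$ is the class of analytic sets, $\Pii k$ consists of the complements of $\Sig k$ sets, and $\Sig{k+1}$ consists of the projections of $\Pii k$ sets. For a class $\Gamma$ of sets, we call $c$ a \emph{$\Gamma$-cost} if $\{c<t\}\in\Gamma$ for every real $t$. The lower and upper semianalytic costs are the $\Sig1$-costs and the $\Pii1$-costs, respectively. Both kinds are universally measurable, and both are $\Sig2$-costs.

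\begin{theorem}[Duality and selection]\label{intro:main}
The following are equivalent. In \textup{(i)--(iv)}, $c$ ranges over all bounded upper semianalytic costs on products of two Polish spaces.
\begin{enumerate}[\upshape(i)]
\item Duality holds for every $c$ and all marginals.
\item For every $c$, all optimal plans are $c$-cyclically monotone.
\item For every $c$, the value $V_c$ is a universally measurable function of the marginals.
\item For every $c$, optimal plans can be selected measurably. That is, if $e\mapsto(\mu_e,\nu_e)$ is measurable on a $\sigma$-finite measure space and an optimal plan exists for almost every $e$, then some measurable family of plans is optimal for almost every $e$.
\item Duality and dual attainment hold for all bounded $\Sig2$-costs and any finite number of marginals.
\item Every $\Sig2$ set of reals is Lebesgue measurable.
\end{enumerate}
If these statements fail, there is an analytic set $A\subseteq[0,1]^2$ such that, for $c=\ind A$ and Lebesgue marginals, every plan has cost one while $D_c=0$.
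\end{theorem}

Statement (vi) is false in G\"odel's constructible universe and true under Martin's axiom with $2^{\aleph_0}>\aleph_1$ \cite{MaSo70}. Hence all six statements are independent of ZFC. For Borel costs, (iii) and (iv) are proved in \cite[Lemma~3.3 and Theorem~3.9]{To26}.

To pass from duality to selection, we integrate Toneian's circle construction over its parameter and compute both values of the resulting transport problem. The dual value is obtained by minimizing separately for each parameter. The primal value is obtained by minimizing over Borel selectors. Thus duality for one cost is a selection theorem for one relation (Corollary~\ref{cor:selection}).

For the opposite direction, we show that a set which no coupling charges can be removed by deleting a null set from each factor. The main step is Theorem~\ref{theo:scheme}, a capacitability theorem relative to an inner model. A separability argument then replaces the given cost by a Borel cost with the same value and the same admissible tuples up to null sets (Theorem~\ref{theo:reduction}). This reduction also applies to more complicated costs.

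\begin{theorem}[Projective costs]\label{intro:projective}
Let $k\ge1$. If every $\Pii k$ game on $\N$ is determined, then duality and dual attainment hold for all bounded $\Sig{k+1}$-costs and any finite number of marginals. In the other direction, duality for all bounded $\Pii k$-costs with two marginals implies that every $\Sig{k+1}$ set of reals is Lebesgue measurable.
\end{theorem}

The full axiom of choice yields a universally measurable cost with a duality gap (Remark~\ref{rem:choice}). If it is weakened to dependent choice (DC), no assumption on the measurability of the cost need remain.

\begin{theorem}[Arbitrary costs]\label{intro:all}
In Solovay's model of \textup{ZF+DC}, duality and dual attainment hold for every bounded cost and any finite number of marginals. For two marginals, duality holds there for every finite-valued cost. Moreover, the following theories are equiconsistent:
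\begin{enumerate}[\upshape(a)]
\item \textup{ZFC} with an inaccessible cardinal;
\item \textup{ZF+DC} with duality for every bounded cost;
\item \textup{ZFC} with duality, for Lebesgue marginals, for every cost of the form $\sup_u\inf_v g(x,y,u,v)$, where $g:[0,1]^4\to[0,1]$ is Borel.
\end{enumerate}
\end{theorem}

The reduction to Borel costs also applies to optimal Skorokhod embeddings \cite{BeCoHu17}. We show that the duality theorem of Beiglb\"ock, Nutz and Stebegg \cite{BeNuSt22} extends to bounded upper semianalytic costs exactly when the statements of Theorem~\ref{intro:main} hold (Theorem~\ref{theo:skorokhod}).

Earlier extensions of Kellerer's theorem allow more general spaces \cite{RaRu95} or unbounded Borel costs \cite{BeSc11,BeLeSc12}. Sets that no coupling charges were described by Arveson \cite{Ar74} in the closed case, and by Kellerer \cite{Kel84} and Haydon and Shulman \cite{HaSh96} in the Borel and analytic cases. Capacitability beyond the analytic sets has been studied by Busch \cite{Bu79} and Zapletal \cite{Za08}. The measurability of values of parametrized games is examined by Prikry and Sudderth \cite{PrSu16}, and Carassus and Ferhoune \cite{CaFe24} use projective determinacy in robust finance. We know of no earlier characterization of when duality holds beyond Kellerer's class.

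Our rank argument combines Choquet's proof of capacitability with the idea behind the Mansfield--Solovay perfect set theorem. Its use of convex combinations follows the argument of Balka and Elekes in \cite[Appendix]{BeLeSc12}. The game in Theorem~\ref{theo:game} is a version of Harrington's covering game, and the replacement of a cost by one with the same potentials is akin to the rectification of Beiglb\"ock and Pratelli \cite{BePr12}. The results that we quote are collected in the Appendix. We work in ZFC unless stated otherwise.

\section{From Duality to Measurable Selection}

Let $\T=\R/\mathbb Z$, and write $\lambda$ for Lebesgue measure on $\T$ or $[0,1]$. Let $P$ be a Polish space, $m\in\PP(P)$, and let $g:P\times\T\to[0,1]$ be an arbitrary function. Following \cite[Section~2]{To26}, put
\[
G(p):=\inf_{z\in\T}g(p,z),\qquad c_g\bigl((p,x),y\bigr):=g(p,y-x).
\]
We consider the cost $c_g$ on $(P\times\T)\times\T$ with the marginals $m\otimes\lambda$ and $\lambda$. The lower integral $\int_*$ is the supremum of the integrals of Borel minorants.

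\begin{theorem}\label{theo:values}
With $s$ ranging over the Borel maps $P\to\T$,
\[
D_{c_g}=\int_*G\,dm,\qquad
V_{c_g}=\inf_s\int^*g\bigl(p,s(p)\bigr)\,m(dp)\ \ge\ \int^*G\,dm .
\]
\end{theorem}

\begin{proof}
Let $(f_1,f_2)$ be admissible. By Fubini's theorem,
\[
\varphi(p):=\int f_1(p,x)\,\lambda(dx)+\int f_2\,d\lambda
\]
is defined and Borel on a Borel set of full $m$-measure. Fix $p$ in this set and $z\in\T$. Integrating $f_1(p,x)+f_2(x+z)\le g(p,z)$ in $x$ gives $\varphi(p)\le g(p,z)$, by translation invariance. Hence $\varphi\le G$ almost everywhere, and the value $\int\varphi\,dm$ of the pair is at most $\int_*G\,dm$. Conversely, each Borel function $0\le\varphi\le G$ gives the admissible pair $f_1(p,x)=\varphi(p)$, $f_2=0$.

Now let $s$ be Borel. The image of $m\otimes\lambda$ under $(p,x)\mapsto((p,x),x+s(p))$ is a coupling, and it is concentrated on the Borel set $\{y-x=s(p)\}$. On this set $c_g=g(p,s(p))$. Therefore $V_{c_g}\le\int^*g(p,s(p))\,m(dp)$.

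For the reverse inequality, take a coupling $\pi$ and a bounded Borel majorant $h$ of $c_g$. Disintegrate $\pi=m(dp)\,\pi_p(dx,dy)$ and put $\varphi(p):=\int h(p,x,y)\,\pi_p(dx,dy)$. The Borel set $\{h(p,x,y)\le\varphi(p)\}$ has a nonempty section over every $p$. By Theorem~\ref{app:selection}(a), there is a Borel map $p\mapsto(x(p),y(p))$ that lies in this section for almost every $p$. With $s(p):=y(p)-x(p)$ we obtain
\[
\int^*g\bigl(p,s(p)\bigr)\,m(dp)\le\int\varphi\,dm=\int h\,d\pi .
\]
This proves the formula for $V_{c_g}$. The last inequality holds because $g(p,s(p))\ge G(p)$.
\end{proof}

\begin{corollary}\label{cor:selection}
Let $R\subseteq P\times\T$ have projection $S\subseteq P$, and let $g=1-\ind R$. Duality holds for $c_g$ if and only if $S$ is $m$-measurable and there is a Borel map $s:P\to\T$ with $(p,s(p))\in R$ for $m$-almost every $p\in S$.
\end{corollary}

\begin{proof}
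By Theorem~\ref{theo:values}, $1-D_{c_g}$ is the outer measure of $S$. Also, $1-V_{c_g}$ is the supremum of $m(S')$ over the Borel sets $S'\subseteq S$ on which $R$ has a Borel selector. These sets are closed under countable unions, so the supremum is attained. It equals the outer measure of $S$ exactly when $S\setminus S'$ is null for one of them.
\end{proof}

Since $S$ is a projection of $R$, duality at one level of the projective hierarchy gives measurability at the next.

\begin{corollary}\label{cor:gap}
Let $k\ge1$ and suppose that some $\Sig{k+1}$ set of reals is not Lebesgue measurable. Then there is a $\Pii k$ set $R\subseteq[0,1]\times\T$ whose projection has inner measure zero and outer measure one. There is also a $\Sig k$ set $A\subseteq[0,1]^2$ with $V_{\ind A}=1$ and $D_{\ind A}=0$ for Lebesgue marginals.
\end{corollary}

\begin{proof}
Take a nonmeasurable $\Sig{k+1}$ set $S\subseteq[0,1]$ and Borel sets $S_0\subseteq S\subseteq S_1$ realizing its inner and outer measures. With normalized Lebesgue measure, $S_1\setminus S_0$ is Borel isomorphic to $([0,1],\lambda)$ \cite[Theorem~17.41]{Ke95}. The image of $S\setminus S_0$ is a $\Sig{k+1}$ set of inner measure zero and outer measure one. Write it as the projection of a $\Pii k$ set $R\subseteq[0,1]\times\T$.

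For $g=1-\ind R$ and $m=\lambda$, Theorem~\ref{theo:values} gives $V_{c_g}=1$ and $D_{c_g}=0$. The cost $c_g$ is the indicator of a $\Sig k$ set. We obtain $A$ by identifying each of the two marginal spaces with $([0,1],\lambda)$.
\end{proof}

\begin{remark}\label{rem:choice}
In ZFC, duality fails for some universally measurable cost with values in $\{0,1\}$. By Grzegorek's theorem \cite{Gr80}, some nonmeasurable set $S\subseteq[0,1]$ admits an injection into a set $U\subseteq\T$ that is null for every atomless finite Borel measure. Let $R$ be the graph of this injection. Given a finite Borel measure on $[0,1]\times\T$, only countably many points of $R$ lie over atoms of its second marginal, and the rest of $R$ is null. So $R$ is universally measurable, and so is $c_g$ for $g=1-\ind R$. Corollary~\ref{cor:selection} shows that this cost has a duality gap.
\end{remark}

\section{Marginally Null Sets}

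From now on, $\Gamma$ denotes a class of subsets of Polish spaces that contains the Borel sets and is closed under countable unions, finite intersections, and images and preimages by Borel maps. Each $\Sig k$ is such a class.

\begin{definition}
A set $A\subseteq Z$ is \emph{marginally null} if there are $\mu_i$-null Borel sets $N_i$ such that every $z\in A$ has $z_i\in N_i$ for some $i$. A compact set $K\subseteq Z$ is \emph{charged} if $\pi(K)>0$ for some coupling $\pi$. The class $\Gamma$ has the \emph{Kellerer property} if, for all $n$, $X_i$ and $\mu_i$, every $A\subseteq Z$ in $\Gamma$ is marginally null or contains a charged compact set.
\end{definition}

The Kellerer property implies that every set in $\Gamma$ is universally measurable. To see this, remove from the set a Borel subset of maximal measure and apply the case $n=1$ to the remainder.

By Borel embeddings and inner regularity, it suffices to verify the property when each $X_i$ is the Cantor space $2^\N$. We assume this throughout the section and identify $Z$ with $(2^n)^\N$. The cylinder given by a finite sequence $t$ is denoted by $[t]$.

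For a clopen set $C\subseteq Z$, let $\sigma(C)$ be the maximum of $\pi(C)$ over all couplings. This is the value of a finite linear program. For $a>0$, let $\mathcal F_a$ be the set of tuples of Borel functions $f_i:2^\N\to[0,1]$ with $\sum_i\int f_i\,d\mu_i\le a$. Then
\begin{equation}\label{eq:lp}
\sigma(C)\le a\quad\Longrightarrow\quad
{\oplus}f\ge\ind C\ \text{ for some locally constant }f\in\mathcal F_a .
\end{equation}
Indeed, linear programming duality gives real-valued locally constant $f_i$ with ${\oplus}f\ge\ind C$ and total integral $\sigma(C)$. As $\sum_i\min f_i\ge0$, we can make all $f_i$ nonnegative by adding constants with sum zero. We then truncate them at one.

The next definition covers both projections of trees and sets of generic points.

\begin{definition}
A \emph{scheme} consists of a partial order $Q$ with a largest element $q_*$, a nonempty family $\OO$ of downward closed subsets of $Q$, and clopen sets $C_q\subseteq Z$ with $C_q\subseteq C_{q'}$ whenever $q\le q'$. Its \emph{kernel} is the set of $z\in Z$ for which there is a sequence $q_*=q_0\ge q_1\ge\cdots$ that meets every member of $\OO$ and satisfies $z\in\bigcap_kC_{q_k}$.
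\end{definition}

We write $\VV$ for the universe of all sets. In the following theorem, the kernel and countability are understood in $\VV$. Neither the sequence $(q_k)$ nor an enumeration of $\OO$ has to belong to the inner model.

\begin{theorem}\label{theo:scheme}
Let $\M$ be an inner model of \textup{ZFC} that contains $\mu_1,\dots,\mu_n$ and a scheme for which $\OO$ is countable. Suppose that the kernel contains no charged compact set. Then every point $z$ of the kernel has a coordinate $z_i$ lying in a $\mu_i$-null Borel set coded in $\M$. If $Q$ is also countable, the kernel is marginally null.
\end{theorem}

\begin{proof}
For finite $F\subseteq Q$ and $O\in\OO$, put
\[
C_F:=\bigcup_{q\in F}C_q,\qquad
O[F]:=\{q\in O:\ q\le q'\text{ for some }q'\in F\}.
\]
Fix $j\in\N$ and let $a=2^{-j}$. Working in $\M$, we assign ordinal ranks to some finite subsets of $Q$. A set $F$ has rank $0$ if $\sigma(C_F)\le a$. A set $F$ that has no smaller rank has rank $\alpha>0$ if, for some $O\in\OO$, every finite subset of $O[F]$ has rank less than $\alpha$. Consequently, if $F$ has no rank, then for every $O\in\OO$ some finite subset of $O[F]$ has no rank.

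\emph{Step 1: the set $\{q_*\}$ has a rank.} Suppose not. In $\VV$, enumerate $\OO=\{O_1,O_2,\dots\}$. Starting from $F_0=\{q_*\}$, choose finite sets $F_k\subseteq O_k[F_{k-1}]$ without a rank. The clopen sets $C_{F_k}$ decrease to a compact set $K$, and $\sigma(C_{F_k})>a$. The sets of couplings with $\pi(C_{F_k})\ge a$ are nonempty, compact and decreasing. A coupling in their intersection satisfies $\pi(K)\ge a$, so $K$ is charged.

Let $z\in K$. The chains $q_0\ge\dots\ge q_k$ with $q_l\in F_l$ for $l\le k$ and $z\in C_{q_k}$ form a finitely branching tree with nodes of every length. By K\"onig's lemma it has an infinite branch. This branch meets every $O_k$, so $z$ is in the kernel. Thus $K$ is contained in the kernel, contrary to our assumption.

\emph{Step 2: construction of the null sets.} This step takes place in $\M$. By recursion on the rank, we choose $f^F\in\mathcal F_a$ for every ranked $F$. If $F$ has rank $0$, choose $f^F$ by \eqref{eq:lp} for $C=C_F$.

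If $F$ has positive rank, fix $O_F\in\OO$ witnessing this. The finite subsets $F'$ of $O_F[F]$ are directed by inclusion, and $f^{F'}$ is already defined for each of them. Modulo null sets, $\mathcal F_a$ is a bounded closed convex subset of the Hilbert space $\prod_iL^2(\mu_i)$, hence weakly compact. Let $f^F\in\mathcal F_a$ be a weak cluster point of the net $(f^{F'})$.

For each $q\in O_F[F]$, the tuple $f^F$ lies in the weak closure of
\begin{equation}\label{eq:tail}
\{f^{F'}:\ F'\subseteq O_F[F]\text{ finite},\ q\in F'\}.
\end{equation}
By Mazur's theorem, we can choose a sequence of rational convex combinations of the tuples \eqref{eq:tail} that converges to $f^F$ in norm. Passing to a subsequence, we may assume that its $i$-th components converge to $f^F_i$ almost everywhere, for each $i$. Let $N_i^{j,F,q}$ be the $\mu_i$-null Borel set on which this convergence fails.

Carry out the construction for all $j$, and let $f^{(j)}\in\mathcal F_{2^{-j}}$ be the tuple assigned to $\{q_*\}$. The sum $\sum_jf_i^{(j)}$ is integrable. Let $N_i$ be the $\mu_i$-null Borel set on which it is infinite.

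\emph{Step 3: the null sets cover the kernel.} Interpret all these Borel functions and sets in $\VV$ through their codes. The sets remain null, and they are still the sets on which the respective sequences fail to converge or the sum is infinite (Section~\ref{app:models}). Suppose that $z$ is in the kernel, with witness $(q_k)$, and that for each $i$ the coordinate $z_i$ avoids $N_i$ and all $N_i^{j,F,q}$. For fixed $j$, we claim that
\[
{\oplus}f^F(z)\ge1\qquad\text{whenever $F$ is ranked and contains some $q_k$.}
\]
We use induction on the rank. For rank $0$ the claim holds because $z\in C_F$. Let $F$ have positive rank and contain $q_k$. The witness meets the downward closed set $O_F$, so $q_l\in O_F[F]$ for some $l\ge k$. By induction, every tuple $f$ in \eqref{eq:tail} with $q=q_l$ satisfies ${\oplus}f(z)\ge1$. This inequality passes to convex combinations. It then passes to $f^F$, because $z_i\notin N_i^{j,F,q_l}$ for all $i$.

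Taking $F=\{q_*\}$ gives ${\oplus}f^{(j)}(z)\ge1$ for every $j$. Summing over $j$ shows that $z_i\in N_i$ for some $i$, a contradiction. This proves the first assertion. If $Q$ is countable, only countably many null sets were constructed, which proves the second.
\end{proof}

We first apply the theorem to trees. The analytic case is known \cite{Kel84,HaSh96}, and we include it because it is needed below.

\begin{theorem}\label{theo:sigma12}
The class $\Sig1$ has the Kellerer property. The class $\Sig2$ has it if and only if every $\Sig2$ set of reals is Lebesgue measurable.
\end{theorem}

\begin{proof}
Let $T$ be a nonempty tree on $2^n\times\kappa$ for an ordinal $\kappa$. Order $Q:=T$ by reverse extension, let $\OO$ consist of the sets of nodes of length at least $k$ for $k\in\N$, and put $C_{(t,u)}:=[t]$. The kernel of this scheme is the projection $p[T]$ of the set of branches of $T$.

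Every analytic subset of $Z$ has this form with $\kappa=\omega$. So the last assertion of Theorem~\ref{theo:scheme}, with $\M=\VV$, gives the first claim.

Assume that all $\Sig2$ sets of reals are Lebesgue measurable, and let $A\subseteq Z$ be $\Sig2$. By Theorem~\ref{app:sigma12}(a), $A=p[T]$ for a tree $T\in L[b]$, where the real $b$ may be chosen to code the $\mu_i$ as well. By Theorem~\ref{app:sigma12}(b) and the remark after it, the union of all $\mu_i$-null Borel sets coded in $L[b]$ is $\mu_i$-null. Theorem~\ref{theo:scheme} with $\M=L[b]$ now shows that $A$ is marginally null or contains a charged compact set. The converse follows from the case $n=1$.
\end{proof}

Next we apply it to generic points. We regard Polish spaces as $G_\delta$ subsets of the Hilbert cube, so that the spaces, their Borel sets and their measures are coded by reals.

\begin{theorem}\label{theo:solovay}
Let $\kappa$ be inaccessible and let $\G$ be $\Col(\omega,{<}\kappa)$-generic over $\VV$. In $\VV[\G]$, the class of sets definable from a countable sequence of ordinals has the Kellerer property.
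\end{theorem}

\begin{proof}
This class has the closure properties required of $\Gamma$, since countably many definitions and Borel codes can be merged into one countable sequence of ordinals. We work in $\VV[\G]$ and use Theorem~\ref{app:collapse}.

Let $A=\{z\in Z:\varphi(s,z)\}$, where the sequence $s$ also codes the $\mu_i$, and let $\M=\VV[s]$. Suppose that $A$ is not marginally null. Since $\M$ has only countably many reals, there is $z\in A$ such that no coordinate $z_i$ lies in a $\mu_i$-null Borel set coded in $\M$.

Choose $\delta<\kappa$, a $\Col(\omega,\delta)$-generic filter $H$ over $\M$, and a name $\dot z\in\M$ with $z=\dot z^H$. Some $q_*\in H$ forces $\dot z\in Z$ and $\varphi^*(s,\dot z)$. We define a scheme in $\M$. Let $Q$ be the set of finite sequences of ordinals below $\delta$ that extend $q_*$, ordered by reverse extension. Let $\OO$ be the family of all dense downward closed subsets of $Q$ that belong to $\M$. Put $C_q:=[t]$, where $t$ is the longest sequence of length at most $|q|$ that $q$ forces to be an initial segment of $\dot z$.

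The family $\OO$ is countable in $\VV[\G]$. A descending sequence $(q_k)$ meeting all its members generates a generic filter $H'$ over $\M$ with $q_*\in H'$, and $\bigcap_kC_{q_k}=\{\dot z^{H'}\}$. Since $\M[H']$ satisfies $\varphi^*(s,\dot z^{H'})$, this point lies in $A$. So the kernel is a subset of $A$. It contains $z$, as witnessed by the elements of $H$ below $q_*$. By Theorem~\ref{theo:scheme}, it contains a charged compact set.
\end{proof}

Under determinacy, a game reduces the question to the analytic case.

\begin{theorem}\label{theo:game}
Let $k\ge1$. If every $\Pii k$ game on $\N$ is determined, then $\Sig{k+1}$ has the Kellerer property.
\end{theorem}

\begin{proof}
Let $A\subseteq Z$ be the projection of a $\Pii k$ set $R\subseteq Z\times2^\N$. Fix $\varepsilon>0$ and put $\varepsilon_l:=\varepsilon2^{-(n+2)l}$. In round $l=1,2,\dots$, Player~I plays an element of $2^{n+1}$. Player~II answers with clopen sets $U_1^l,\dots,U_n^l\subseteq2^\N$ such that $\mu_i(U_i^l)\le\varepsilon_l$. The moves of I form a point $(z,w)\in Z\times2^\N$, and I wins if $(z,w)\in R$ and $z_i\notin U_i^l$ for all $i$ and $l$. Each round has countably many legal moves and the payoff set is $\Pii k$. Hence the game is determined.

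Suppose that II has a winning strategy. Let $U_i$ be the union of all sets $U_i^l$ that it ever prescribes. Player~I has $2^{(n+1)l}$ ways to make his first $l$ moves, so $\mu_i(U_i)\le\varepsilon$. Since I may play any $(z,w)\in R$, every $z\in A$ has $z_i\in U_i$ for some $i$. If II wins for every $\varepsilon=2^{-j}$, with resulting sets $U_i(j)$, then the null sets $\limsup_jU_i(j)$ show that $A$ is marginally null.

Otherwise I has a winning strategy for some $\varepsilon$. The points $z$ that it produces form an analytic set $A'\subseteq A$. Suppose that $A'$ is marginally null, with null sets $N_i$. Take an open set $W_i\supseteq N_i$ with $\mu_i(W_i)\le\varepsilon_1$. Exhaust it by clopen sets $\emptyset=W_i^0\subseteq W_i^1\subseteq\cdots$ with $\mu_i(W_i\setminus W_i^l)\le\varepsilon_{l+1}$. The moves $U_i^l:=W_i^l\setminus W_i^{l-1}$ are legal and cover $N_i$, so they defeat the strategy of I. Thus $A'$ is not marginally null. By Theorem~\ref{theo:sigma12}, it contains a charged compact set.
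\end{proof}

\section{Duality for Non-Borel Costs}

We now derive duality from the Kellerer property, in a setting that also covers Skorokhod embeddings. Let $\Omega$ be a Polish space and let $p_i:\Omega\to X_i$ be Borel maps for $i=1,\dots,n$. Call a subset of $\Omega$ \emph{negligible} if it is contained in $\bigcup_ip_i^{-1}(N_i)$ for some $\mu_i$-null Borel sets $N_i$. Countable unions of negligible sets are negligible.

\begin{lemma}\label{lemma:lift}
If $\Gamma$ has the Kellerer property, every non-negligible set $A\subseteq\Omega$ in $\Gamma$ contains a non-negligible compact set.
\end{lemma}

\begin{proof}
We encode points of $\Omega$ as translations of the circle. Take a Borel injection $\phi:\Omega\to\T$ and consider the Borel injection
\[
\Phi:\Omega\times\T\to Z\times\T^2,\qquad
\Phi(\omega,x):=\bigl(p_1(\omega),\dots,p_n(\omega),x,x+\phi(\omega)\bigr).
\]
For any two null sets $N,N'\subseteq\T$ and any $\omega$, there is $x\notin N$ with $x+\phi(\omega)\notin N'$. Hence $\Phi(A\times\T)$ is not marginally null for the marginals $\mu_1,\dots,\mu_n,\lambda,\lambda$. It therefore contains a compact set $K$ with $\pi(K)>0$ for some coupling $\pi$.

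Let $\rho$ be the image of $\pi|_K$ under the first component of $\Phi^{-1}$. Then $\rho\ne0$, it is concentrated on an analytic subset of $A$, and $(p_i)_\#\rho\le\mu_i$. By inner regularity, some compact subset of $A$ has positive $\rho$-measure. Such a set is not negligible.
\end{proof}

Let $\Theta$ be a separable pseudometric space, and let $u_\theta:\Omega\to[-\infty,\infty)$ be Borel for $\theta\in\Theta$. We assume that
\begin{equation}\label{eq:closed}
\begin{gathered}
\text{whenever $\theta_k\to\theta$, a subsequence of $(u_{\theta_k})$}\\
\text{converges to $u_\theta$ outside a negligible set.}
\end{gathered}
\end{equation}

\begin{prop}\label{prop:majorant}
Suppose that $\Gamma$ has the Kellerer property. Let $r:\Omega\to\Omega'$ be a continuous map into a Polish space and let $c$ be a $\Gamma$-cost on $\Omega'$. Then $c$ has a Borel majorant $c_0$ such that, for every $\theta\in\Theta$,
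\[
\{u_\theta>c_0\circ r\}\text{ is negligible}
\quad\Longrightarrow\quad
\{u_\theta>c\circ r\}\text{ is negligible}.
\]
\end{prop}

\begin{proof}
For a Borel majorant $h:\Omega'\to[0,\infty]$ of $c$, let $\Theta_h$ be the set of $\theta$ for which $\{u_\theta>h\circ r\}$ is negligible. It is closed by \eqref{eq:closed}. Since $\Theta$ is second countable, there are Borel majorants $h_1,h_2,\dots$ with $\bigcap_k\Theta_{h_k}=\bigcap_h\Theta_h$. Put $c_0:=\inf_kh_k$. Then $\Theta_{c_0}\subseteq\Theta_h$ for every Borel majorant $h$.

Suppose that $\{u_\theta>c\circ r\}$ is not negligible. Then, for some rational $t$, neither is $\{c\circ r<t<u_\theta\}$. This set is in $\Gamma$, so it contains a non-negligible compact set $K$ by Lemma~\ref{lemma:lift}. Let $h=t$ on the compact set $r(K)$ and $h=\infty$ elsewhere. This is a Borel majorant of $c$, and $u_\theta>h\circ r$ on $K$. Hence $\theta\notin\Theta_h$, and so $\theta\notin\Theta_{c_0}$.
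\end{proof}

Recall that a plan with two marginals is \emph{$c$-cyclically monotone} if it is concentrated on a Borel set $\Lambda$ such that
\[
\sum_{j=1}^kc(x_j,y_j)\le\sum_{j=1}^kc(x_j,y_{j+1}),\qquad y_{k+1}:=y_1,
\]
for all $k$ and all $(x_1,y_1),\dots,(x_k,y_k)\in\Lambda$.

\begin{theorem}\label{theo:reduction}
Suppose that $\Gamma$ has the Kellerer property. Let $c:Z\to[0,\infty]$ be a $\Gamma$-cost and fix the marginals. There is a Borel cost $\tilde c\ge c$ with $V_{\tilde c}=V_c$ such that every admissible tuple for $\tilde c$ becomes admissible for $c$ after a change on null sets. Moreover:
\begin{enumerate}[\upshape(a)]
\item If $c$ is bounded, duality and dual attainment hold.
\item If $n=2$ and $c$ is finite $\mu_1\otimes\mu_2$-almost everywhere, duality holds.
\item If $n=2$ and $c$ is bounded, every optimal plan is $c$-cyclically monotone.
\end{enumerate}
\end{theorem}

\begin{proof}
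Take $\Omega=\Omega'=Z$, let $r$ be the identity, and let $p_i$ be the coordinate maps. Let $\Theta$ be the space of tuples $f$ of integrable Borel functions $f_i:X_i\to[-\infty,\infty)$ with the $L^1$ pseudometric, and put $u_f:={\oplus}f$. Then \eqref{eq:closed} holds. Let $c_0$ be given by Proposition~\ref{prop:majorant}.

By the definition of the upper integral, $V_c$ is the infimum of $V_h$ over the Borel majorants $h$ of $c$. Choose such majorants with $V_{h_k}\to V_c$ and set $\tilde c:=\min(c_0,\inf_kh_k)$. Then $V_{\tilde c}=V_c$. If $f$ is admissible for $\tilde c$, the set $\{{\oplus}f>c\}$ is marginally null. Setting each $f_i$ equal to $-\infty$ on the corresponding null set makes $f$ admissible for $c$. In particular, $D_{\tilde c}=D_c$. Every Borel function between $c$ and $\tilde c$ has the same properties.

If $c$ is bounded, we may therefore take $\tilde c$ bounded, and (a) follows from Theorem~\ref{app:duality}(a). In case (b), $c$ is universally measurable and so has a Borel majorant that is finite $\mu_1\otimes\mu_2$-almost everywhere. We may take $\tilde c$ below this majorant and apply Theorem~\ref{app:duality}(b).

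For (c), let $\pi$ be optimal and let $f$ be a dual optimizer. The nonnegative function $c-{\oplus}f$ has $\pi$-integral zero, so it vanishes on a Borel set $\Lambda$ with $\pi(\Lambda)=1$. For points of $\Lambda$,
\[
\sum_jc(x_j,y_j)=\sum_j\bigl(f_1(x_j)+f_2(y_{j+1})\bigr)\le\sum_jc(x_j,y_{j+1}).\qedhere
\]
\end{proof}

We can now prove the theorems of the introduction.

\begin{proof}[Proof of Theorem~\ref{intro:main}]
By Theorems~\ref{theo:sigma12} and~\ref{theo:reduction}, (vi) implies (v) and (ii). Statement (i) is a special case of (v). Corollary~\ref{cor:gap} with $k=1$ shows that (i) implies (vi), and it gives the final assertion of the theorem.

Next, suppose that (vi) fails, and let $c=\ind A$ be as in the final assertion. The plan $\lambda\otimes\lambda$ is optimal and is concentrated on $A$. Let $\Lambda\subseteq A$ be any Borel set of full measure. The Borel sets $X_0$ and $Y_0$ of points over which the vertical, respectively horizontal, sections of $\Lambda$ have full measure are themselves of full measure. If $c$ were identically one on $X_0\times Y_0$, we would have $D_c=1$. So $c(x,y)=0$ for some $(x,y)\in X_0\times Y_0$. Choose $x',y'$ with $(x,y'),(x',y)\in\Lambda$. Then
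\[
c(x,y')+c(x',y)=2>c(x,y)+c(x',y').
\]
Thus (ii) fails.

It remains to treat (iii) and (iv). For a bounded upper semianalytic $c$, the map $I_c(\pi):=\int c\,d\pi$ is upper semianalytic by Theorem~\ref{app:selection}(c). Assume (vi), so that all $\Sig2$ sets are universally measurable. The set $\{V_c<t\}$ is the projection of the coanalytic set of triples $(\mu,\nu,\pi)$ with $\pi\in\cpl(\mu,\nu)$ and $I_c(\pi)<t$. This gives (iii).

For (iv), replace the $\sigma$-finite measure by an equivalent finite one, and let $m$ be its image under $e\mapsto(\mu_e,\nu_e)$. By (iii), there is a Borel function $v$ equal to $V_c$ outside an $m$-null set. The set
\[
\{(\mu,\nu,\pi):\ \pi\in\cpl(\mu,\nu),\ I_c(\pi)\le v(\mu,\nu)\}
\]
is coanalytic. By Theorem~\ref{app:selection}(b), it is uniformized by a partial function of $(\mu,\nu)$ with coanalytic graph. The preimages of Borel sets under this function are $\Sig2$. Extended by a constant, it is therefore $m$-measurable and agrees $m$-almost everywhere with a Borel map $h$. The plans $h(\mu_e,\nu_e)$ are as required in (iv).

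Conversely, let $S\subseteq[0,1]$ be the projection of a coanalytic set $R\subseteq[0,1]\times\T$. Let $c=c_g$ for $g=1-\ind R$, and consider the marginals $(\delta_p\otimes\lambda,\lambda)$, which depend continuously on $p$. If $(p,z)\in R$, translation by $z$ gives a plan of cost zero. If $p\notin S$, every plan has cost one. So the value is $1-\ind S(p)$, and it is always attained. Under (iii), it follows that $S$ is Lebesgue measurable. Under (iv), there is a Borel map $p\mapsto\pi_p$ with $I_c(\pi_p)=1-\ind S(p)$ for almost every $p$. The left side is upper semianalytic in $p$, so $S$ is again Lebesgue measurable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:projective}]
The first claim follows from Theorems~\ref{theo:game} and~\ref{theo:reduction}. The second follows from Corollary~\ref{cor:gap}, since the indicator of a $\Sig k$ set is a $\Pii k$-cost.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{intro:all}]
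Let $\VV[\G]$ be as in Theorem~\ref{theo:solovay}. There, Theorem~\ref{theo:reduction} applies to every cost definable from a countable sequence of ordinals. This includes the costs in (c), so $\VV[\G]$ is a model of (c). It also includes every cost that belongs to Solovay's model. For a given cost, duality and dual attainment are statements about reals, namely about points and codes of measures and Borel functions. Solovay's model has the same reals as $\VV[\G]$, so these statements hold in it. This proves the first two assertions and gives a model of (b).

Conversely, assume (b). For $c(x,y)=\ind S(x)$, with $y$ in a one-point space, $V_c$ and $D_c$ are the outer and inner measures of $S$. So every set of reals is Lebesgue measurable. Assume (c) instead. The indicator of any $\Sig2$ subset of $[0,1]^2$ has the form $\sup_u\inf_vg$, where $g$ is the indicator of a Borel subset of $[0,1]^4$. By Corollary~\ref{cor:gap} with $k=2$, every $\Sig3$ set of reals is Lebesgue measurable. In both cases, Theorem~\ref{app:shelah} shows that $L$ is a model of (a).
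\end{proof}

\begin{remark}
We do not know whether, over ZF+DC, the selection property in Corollary~\ref{cor:selection} for all relations implies duality for all bounded costs. For coanalytic relations and upper semianalytic costs, the implication follows from Theorem~\ref{intro:main}.
\end{remark}

\section{Skorokhod Embeddings}

Let $C_0(\R_+)$ be the space of continuous paths starting at zero, with Wiener measure $\W$ and canonical process $B$. Let $\mathcal S$ be the Polish space of stopped paths, and let $r(\omega,t):=(\omega|_{[0,t]},t)$ be the continuous restriction map. For a centered law $\mu$ with finite second moment, $\RST(\mu)$ denotes the set of joint laws of $(B,\tau)$, where $\tau$ is an integrable randomized stopping time with $B_\tau\sim\mu$. This set is nonempty; see \cite{BeCoHu17}. For a cost $\gamma$ on $\mathcal S$, put
\[
P_\gamma(\mu):=\inf_{\xi\in\RST(\mu)}\int^*\gamma\circ r\,d\xi .
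\]

To keep the dual problem simple, we assume that the support of $\mu$ is unbounded above and below. Consider pairs $(M,\psi)$ of the following kind. The function $\psi:\R\to[-\infty,\infty)$ is Borel and $\mu$-integrable. The process $M$ is a continuous local martingale with $M_0=0$ that is bounded above up to the exit time of $B$ from any compact interval. Such a pair is \emph{admissible} for $\gamma$ if, for $\W$-almost every $\omega$,
\[
M_t(\omega)+\psi(\omega(t))\le\gamma(r(\omega,t))\qquad\text{for all }t\ge0 .
\]
For bounded Borel $\gamma$, the duality and attainment results of \cite[Sections~4 and~5]{BeNuSt22}, applied to the reward $\sup\gamma-\gamma$, give
\begin{equation}\label{eq:sep}
P_\gamma(\mu)=\max\Bigl\{\int\psi\,d\mu:\ (M,\psi)\text{ is admissible for }\gamma\Bigr\}.
\end{equation}

\begin{theorem}\label{theo:skorokhod}
If $\Gamma$ has the Kellerer property, then \eqref{eq:sep} holds for every bounded $\Gamma$-cost. Moreover, \eqref{eq:sep} holds for all bounded upper semianalytic costs and all $\mu$ as above if and only if every $\Sig2$ set of reals is Lebesgue measurable.
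\end{theorem}

\begin{proof}
The value $P_\gamma(\mu)$ is the infimum of $P_h(\mu)$ over the bounded Borel majorants $h$ of $\gamma$. A pair that is admissible for $\gamma$ is admissible for each $h$, so it satisfies $\int\psi\,d\mu\le P_\gamma(\mu)$.

To obtain equality, take $\Omega=C_0(\R_+)\times\R_+$, the maps $p_1(\omega,t)=\omega$ and $p_2(\omega,t)=\omega(t)$, and the measures $\W$ and $\mu$. Let $\Theta$ consist of the pairs $\theta=(M,\psi)$ with $M:C_0(\R_+)\to C_0(\R_+)$ Borel and $\psi$ as above. Equip it with convergence in probability in $M$ and convergence in $L^1(\mu)$ in $\psi$. This space is separable, and $u_\theta(\omega,t):=M_t(\omega)+\psi(\omega(t))$ satisfies \eqref{eq:closed}. Let $c_0$ be the majorant of $\gamma$ from Proposition~\ref{prop:majorant}.

As in Theorem~\ref{theo:reduction}, choose a bounded Borel cost $\tilde\gamma$ with $\gamma\le\tilde\gamma\le c_0$ and $P_{\tilde\gamma}(\mu)=P_\gamma(\mu)$. Let $(M,\psi)$ be a maximizer in \eqref{eq:sep} for $\tilde\gamma$. Then $M+\psi(B)\le\gamma\circ r$ outside $p_1^{-1}(N_1)\cup p_2^{-1}(N_2)$, where $\W(N_1)=\mu(N_2)=0$. Setting $\psi=-\infty$ on $N_2$ gives a maximizer for $\gamma$. This proves the first claim. With Theorem~\ref{theo:sigma12}, it also proves sufficiency in the second.

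For necessity, suppose that some $\Sig2$ set is not Lebesgue measurable. Identify $\T$ with $[1,2)$. Corollary~\ref{cor:gap} gives a coanalytic set $R\subseteq[0,1]\times[1,2)$ whose projection $S$ has inner measure zero and outer measure one. Let $\beta$ be the standard normal distribution function evaluated at $2B_{1/2}-B_1$. Then $\beta$ is uniformly distributed, known at time one, and independent of $(B_t)_{t\ge1}$. Let $\mu$ be the centered normal law of variance $3$, and define an upper semianalytic cost by
\[
\gamma(r(\omega,t)):=1-\ind R(\beta(\omega),t).
\]
The map $\beta$ sends each compact subset of $\{\gamma\circ r=0\}$ to a compact subset of $S$, which is null. Hence $\{\gamma\circ r=0\}$ is null for every $\xi\in\RST(\mu)$, and $P_\gamma(\mu)=1$.

Let $(M,\psi)$ be admissible for $\gamma$. Being continuous and adapted, $M$ is indistinguishable from a Borel function of the stopped path. Using this version, $h:=\min(1,(M+\psi(B))^+)$ defines a Borel cost on $\mathcal S$ for which $(M,\psi)$ is admissible. Outside a $\W$-null set of paths, $h\circ r\le\gamma\circ r$ at all times. Let $\W_p$ be the law of $B$ given $\beta=p$. The Borel set
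\[
R':=\Bigl\{(p,t)\in[0,1]\times[1,2):\ \int h(r(\omega,t))\,\W_p(d\omega)=0\Bigr\}
\]
contains all $(p,t)\in R$ with $p$ outside a fixed null set. Its projection is analytic and has outer measure one, so it has full measure. By Theorem~\ref{app:selection}(a), there is a Borel map $s:[0,1]\to[1,2)$ with $(p,s(p))\in R'$ for almost every $p$.

The stopping time $\tau:=s(\beta)$ has expected $h$-cost zero. The law $\mu'$ of $B_\tau$ is a mixture of centered normal laws with variances in $[1,2)$, so $\mu'\le\sqrt3\,\mu$. Hence $\mu'':=2\mu-\mu'$ is a centered probability measure with finite second moment. The average of the law of $(B,\tau)$ and any element of $\RST(\mu'')$ belongs to $\RST(\mu)$ and has $h$-cost at most $1/2$. Applying \eqref{eq:sep} to the Borel cost $h$ gives $\int\psi\,d\mu\le1/2$. So \eqref{eq:sep} fails for $\gamma$.
\end{proof}

\section{Appendix}

\subsection{Borel duality and uniformization}

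\begin{theorem}\label{app:duality}
Let $c:Z\to[0,\infty]$ be Borel.
\begin{enumerate}[\upshape(a)]
\item If $c$ is bounded, duality and dual attainment hold \textup{\cite[Theorems~2.14 and~2.21]{Kel84}}.
\item If $n=2$ and $c$ is finite $\mu_1\otimes\mu_2$-almost everywhere, duality holds \textup{\cite{BeSc11}}; see also \textup{\cite[Theorem~3.4]{BeLeSc12}}.
\end{enumerate}
\end{theorem}

Parts (a) and (b) below come from the Jankov--von Neumann and Novikov--Kond\^o theorems \cite[Theorems~18.1 and~36.14]{Ke95}. For (c), see \cite[Proposition~7.48]{BeSh78}.

\begin{theorem}\label{app:selection}
Let $X,Y$ be Polish spaces and $R\subseteq X\times Y$.
\begin{enumerate}[\upshape(a)]
\item If $R$ is analytic and $m\in\PP(X)$, there is a Borel map $s:X\to Y$ with $(x,s(x))\in R$ for $m$-almost every $x$ in the projection of $R$.
\item If $R$ is coanalytic, it contains a coanalytic graph of a function defined on its projection.
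\item If $c:X\to\R$ is bounded and upper semianalytic, so is $\pi\mapsto\int c\,d\pi$ on $\PP(X)$.
\end{enumerate}
\end{theorem}

\subsection{Inner models and measurability}\label{app:models}

An inner model of ZFC is a transitive class $\M$ that contains all ordinals and satisfies ZFC. The smallest one is $L$, and the smallest one containing a real $b$ is $L[b]$. A measure on $2^\N$ belongs to $\M$ if its sequence of values on cylinders does. A Borel code in $\M$ defines a Borel set both in $\M$ and in $\VV$. This reinterpretation preserves measures and inclusions, and it commutes with complements and with countable unions formed in $\M$ \cite[Section~II.1]{So70}. Borel functions are coded by their rational level sets.

For the next theorem, see \cite[Sections~13 and~14]{Ka03}.

\begin{theorem}[Shoenfield, Solovay]\label{app:sigma12}\leavevmode
\begin{enumerate}[\upshape(a)]
\item Every $\Sig2$ subset of $(2^n)^\N$ equals $p[T]$ for a tree $T$ on $2^n\times\omega_1$ that lies in $L[b]$ for some real $b$.
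\item All $\Sig2$ sets of reals are Lebesgue measurable if and only if, for every real $b$, the union of the Lebesgue null Borel sets coded in $L[b]$ is null.
\end{enumerate}
\end{theorem}

\begin{remark}
The condition in (b) carries over to every probability measure $\mu\in L[b]$ on $2^\N$. Write $\mu=\phi_\#\lambda$, where $\phi$ is the quantile map for the lexicographic order, which is coded in $L[b]$. Let $E\subseteq[0,1]$ be a Borel set of full measure that avoids all Lebesgue null sets coded in $L[b]$. Then $\phi(E)$ is an analytic set of full $\mu$-measure that avoids all $\mu$-null sets coded in $L[b]$.
\end{remark}

The partial order $\Col(\omega,\delta)$ consists of the finite sequences of ordinals below $\delta$, and $\Col(\omega,{<}\kappa)$ is the L\'evy collapse. The following facts are from \cite{So70}; see also \cite[Sections~10 and~11]{Ka03}.

\begin{theorem}[Solovay]\label{app:collapse}
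Let $\kappa$ be inaccessible and let $\G$ be $\Col(\omega,{<}\kappa)$-generic over $\VV$. Let $s\in\VV[\G]$ be a countable sequence of ordinals and put $\M=\VV[s]$.
\begin{enumerate}[\upshape(a)]
\item The cardinal $\kappa$ is inaccessible in $\M$, and every set of size less than $\kappa$ in $\M$ is countable in $\VV[\G]$.
\item Every real of $\VV[\G]$ lies in $\M[H]$ for some $H\in\VV[\G]$ that is $\Col(\omega,\delta)$-generic over $\M$ for some $\delta<\kappa$.
\item For each formula $\varphi$ there is a formula $\varphi^*$ such that, for every $H$ of this kind and every real $z\in\M[H]$, we have $\VV[\G]\models\varphi(s,z)$ if and only if $\M[H]\models\varphi^*(s,z)$.
\end{enumerate}
The sets that are hereditarily definable in $\VV[\G]$ from a countable sequence of ordinals form a model of \textup{ZF+DC} containing all reals of $\VV[\G]$. This is Solovay's model.
\end{theorem}

\begin{theorem}[Shelah \cite{Sh84}]\label{app:shelah}
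Assume \textup{ZF+DC}. If every $\Sig3$ set of reals is Lebesgue measurable, then $\omega_1$ is an inaccessible cardinal in $L$.
\end{theorem}

\end{document}
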